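\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Err{\mathrm{Err}}
\def\CB{\mathrm{CB}}
\def\RE{\mathrm{RE}}
\def\Pois{\mathrm{Pois}}
\def\Binom{\mathrm{Binom}}
\def\bin{\mathrm{bin}}
\def\sgn{\mathrm{sgn}}
\def\cE{\mathcal{E}}
\def\bE{\bar{\mathcal{E}}}
\def\newY{\tilde{Y}}
\allowdisplaybreaks

\title{Test Error Estimation under Arbitrary Losses\\ in the Poisson Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hudson's lemma and the coupled bootstrap estimate the test error of an
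arbitrary algorithm from one vector of $n$ Poisson counts, provided that the
loss is a Bregman divergence. This excludes absolute error, quantile loss, and
the coverage of prediction intervals. We remove the restriction and determine
the cost of doing so. Our method replaces the synthetic test sample by a signed
test distribution, built from orthogonal polynomials. In the problem targeted
by the coupled bootstrap, where the means are shrunk by a factor $1-p$ with
$0<p<1/2$, it estimates the conditional test error with mean squared error
$O(n^{-1/(2-2p)}\log n)$. This holds for every algorithm, every bounded loss,
and every mean vector, with no assumption of stability and no bound on the
means. For stable algorithms we may take $p=0$, and the rate is
$n^{-1/2}\log n$. Both rates are minimax up to the logarithm. They use $n$ fits
of the algorithm. With a single fit, consistency is possible if and only if
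$p=n^{-o(1)}$, and the optimal exponent is asymptotic to $\log 3/\log(1/p)$ as
$p\to0$. As an application, we calibrate prediction sets for a future
replicate of the counts, without exchangeability or a model for the means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the evaluation of a prediction algorithm when each unit has been
observed only once. The data vector $Y\in\Z_+^n$ follows
\begin{equation}
\label{eq:model}
Y_i\sim\Pois(\mu_i),\quad\text{independently, for } i=1,\dots,n,
\end{equation}
which we abbreviate as $Y\sim\Pois(\mu)$. The mean $\mu\in\R_+^n$ is unknown
and unrestricted. An \emph{algorithm} $g$ is any function on $\Z_+^n$. Its
output may consist of point predictions, labels, intervals, or predictive
distributions, and it may use fixed covariates. If unit $i$ later produces the
count $k$, we incur a known loss $\ell_i(k,g(Y))$. The test error is
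\begin{equation}
\label{eq:err}
\Err(g)=\E\bigg[\frac1n\sum_{i=1}^n\ell_i(\newY_i,g(Y))\bigg],
\end{equation}
where $\newY$ is an independent replicate of $Y$. We call the loss
\emph{bounded} if $|\ell_i|\le1$ for all $i$.

\subsection{Bregman losses versus general losses}

\citet{oliveira2022} proposed the coupled bootstrap (CB) for this problem. For
a small $p>0$, it thins the data,
\begin{equation}
\label{eq:thin}
\omega\,|\,Y\sim\Binom(Y,p),\qquad Y^*=Y-\omega,
\end{equation}
so that $Y^*\sim\Pois((1-p)\mu)$ and $\omega\sim\Pois(p\mu)$ are independent.
It then trains on $Y^*$ and tests on $Y^\dagger=(1-p)\omega/p$. The vector
$Y^\dagger$ has the mean of a replicate of $Y^*$, but a very different
distribution. For a Bregman divergence this is harmless, since the part of the
loss that involves $g$ is affine in the test count. The same property underlies
the estimator based on the lemma of \citet{hudson1978}, and the covariance
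penalties of \citet{efron2004}.

Many common questions are not of this form. How often will the prediction
intervals cover? What is the mean absolute error? How many units flagged as
high will be high again? Each answer depends on the whole distribution of the
test count. Thinning into halves produces a true replicate and handles every
loss, but it evaluates the algorithm in a problem with half the counts. To
evaluate \eqref{eq:err} itself, we must learn about two samples from one.

There is reason to expect this to be hard. The \emph{risk} of an estimator,
which compares it to $\mu$, is a nonsmooth functional under absolute loss, and
in the normal means model even $\|\mu\|_1/n$ can be estimated only at a
logarithmic rate \citep{cai2011}. However, \citet{oliveira2022} observed that
for Bregman losses test error can be easier to estimate than risk. We show
that test error can be estimated at a polynomial rate under \emph{every}
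bounded loss.

\subsection{Targets of estimation}

It is useful to give the training and test samples their own exposures. Let
$a=1-p\in(0,1]$, let $Y^*$ be as in \eqref{eq:thin}, and from now on let
$\newY\sim\Pois(b\mu)$ be independent of $(Y^*,\omega)$, for some $b>0$. Define
\begin{equation}
\label{eq:targets}
\cE(y)=\frac1n\sum_{i=1}^n\E\,\ell_i(\newY_i,g(y)),\qquad
\bE(Y)=\E[\cE(Y^*)\,|\,Y],\qquad
\Err_{a,b}(g)=\E\,\cE(Y^*).
\end{equation}
The choice $a=b=1$ gives \eqref{eq:err}, and $a=b=1-p$ gives the mean-shrunken
target of the CB. The choice $a=1-p$, $b=1$ evaluates a thinned fit on a full
future sample. The rates depend on the \emph{total exposure}
\[
t=a+b.
\]
If $t\le1$, both samples can be obtained from $Y$ by thinning. We assume
throughout that $t>1$.

For an arbitrary algorithm, the number $\Err_{a,b}(g)$ cannot be estimated
consistently. For instance, if every loss equals $1\{Y_1^*=0\}$, then it is
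$e^{-a\mu_1}$, and we have one observation on $\mu_1$. We therefore measure
accuracy relative to the conditional errors: $\cE(Y^*)$, the test error of one
fitted model, and $\bE(Y)$, its average over the thinning. When $p=0$, both
are the test error of the fit $g(Y)$. Bounds for $\Err_{a,b}(g)$ follow, up to
a factor of 2, on adding the variance of the conditional error.

\subsection{Unbiased estimation}

Write $\pi_x$ for the mass function of $\Pois(x)$, and $\bin(\cdot\,;y,a)$ for
that of $\Binom(y,a)$. Three-way thinning assigns each counted event to
training, testing, or neither, with probabilities $a$, $b$, and $1-t$. The
resulting identity survives when the last probability is negative.

\begin{proposition}
\label{prop:exact}
For $j+k\le y$ let
\begin{equation}
\label{eq:exact}
H(y;j,k)=\frac{y!}{j!\,k!\,(y-j-k)!}\,a^jb^k(1-t)^{y-j-k},
\end{equation}
and let $H(y;j,k)=0$ otherwise. Then
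$\E H(Y_i;j,k)=\pi_{a\mu_i}(j)\pi_{b\mu_i}(k)$. Moreover,
$\sum_{j,k}H(y;j,k)=1$ and $\sum_{j,k}|H(y;j,k)|=(2t-1)^y$.
\end{proposition}

\begin{proof}
The expectation is $e^{-\mu_i}(a\mu_i)^j(b\mu_i)^ke^{(1-t)\mu_i}/(j!k!)$. The
two sums follow from the multinomial theorem.
\end{proof}

This is the device of \citet{good1956}, and we do not regard it as new. For
$a=b=1$, integrating $k\,h(j)$ against \eqref{eq:exact} gives $y\,h(y-1)$, so
it extends Hudson's lemma to general losses. Its weakness is its variance. For
the loss $(-1)^{Y_i+\newY_i}$, it gives the estimator
$n^{-1}\sum_i(-3)^{Y_i}$, whose summands have second moments $e^{8\mu_i}$. By
completeness of the Poisson family, no unbiased estimator has smaller variance.
We must therefore accept some bias, and the problem is to control both bias and
variance whatever the size of the means.

\subsection{Summary of contributions}

\begin{itemize}
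\item In Section \ref{sec:signed}, we construct a signed test distribution from
  a thinned pair $(Y_i^*,\omega_i)$. Its bias and variance obey bounds that do
  not involve $\mu_i$.

\item In Section \ref{sec:one}, we use it to extend the CB to general losses.
  One fit of any algorithm gives a polynomial rate, for bounded and for
  Lipschitz losses.

\item In Section \ref{sec:refit}, we prove our main result. With $n$ fits, the
  mean squared error is $O((np)^{-1/t}\log n)$ for every algorithm, bounded
  loss, and mean vector. For stable algorithms it is $O(n^{-1/t}\log n)$, even
  at $p=0$.

\item In Section \ref{sec:lower}, we show that the exponent $1/t$ is optimal.
  We also find exactly when one fit suffices for consistency, and the best
  exponent for one fit as $p\to0$.

\item In Section \ref{sec:calibration}, we calibrate prediction sets in the
  model \eqref{eq:model}. Section \ref{sec:discussion} describes what remains
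  open.
\end{itemize}

\subsection{Related work}

The CB was developed for normal means by \citet{oliveira2024} and for Poisson
means by \citet{oliveira2022}. Later work reduces its variance by antithetic
sampling \citep{liu2024,chattopadhyay2026} and treats further noise models
\citep{monroy2025}, using squared or likelihood-based losses. Data fission and
data thinning \citep{leiner2025,neufeld2024,dharamshi2025} produce independent
folds in many families. For Poisson data they allow any loss when $t\le1$.

Extrapolation to $t>1$ has been studied mainly for the number of unseen species
\citep{good1956,orlitsky2016}. The closest theory is that of
\citet{polyanskiy2019}, who express the minimax risk for a separable functional
through a modulus of continuity. For unseen species they obtain the mean
squared error $n^{-\min\{1,2/t\}}$, up to logarithms. Our exponent $1/t$ shows
that general losses are harder, and that the parametric rate is already lost at
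$t=2$. Related work includes comparisons of Poisson and Gaussian mixtures
\citep{teh2023} and empirical Bayes estimation of sums $\sum_iu(Y_i,\mu_i)$
\citep{zhang2005,favaro2026}. The functionals in this literature treat units
separately, whereas our algorithm may combine them in any way. To our
knowledge, the rates below are new even for algorithms that act on each
coordinate separately.

Several of our tools are borrowed. The expansion of the Poisson--gamma model in
Laguerre and Meixner polynomials is classical; see \citet{diaconis2008}. Using
one part of a Poisson sample to localize, and another to estimate polynomials,
is standard in functional estimation \citep[e.g.,][]{han2018}. Signed kernels
between statistical models are used by \citet{lou2024}. Our variance
calculation in Section \ref{sec:refit} is a discrete relative of the
second-order Stein formula \citep{bellec2021}. Our first lower bound passes to
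a Gaussian limit, where it follows the pattern of supersmooth deconvolution
\citep[e.g.,][]{butucea2009}.

\section{Signed test distributions}
\label{sec:signed}

In this section we consider one coordinate, drop the index $i$, and take
$0<p<1$. The aim is to estimate the test distribution $\pi_{b\mu}$ from
$(Y^*,\omega)$, with a bias that is small \emph{conditionally on $Y^*$}.

\subsection{Proposed construction}

Let $w^{\underline r}=w(w-1)\cdots(w-r+1)$. For $j,d\in\Z_+$ and $s>0$, define
\begin{align*}
P_{j,d}(x)&=\binom{j+d}{d}^{1/2}\sum_{r=0}^d\binom dr\frac{j!}{(j+r)!}(-x)^r,\\
U_{j,d}(w;s)&=\binom{j+d}{d}^{1/2}\sum_{r=0}^d\binom dr\frac{j!}{(j+r)!}
 \frac{w^{\underline r}}{(-s)^r},\qquad
\nu_j(k;s)=\binom{j+k}{k}\frac{s^k}{(1+s)^{j+k+1}}.
\end{align*}
These are rescaled Laguerre and Meixner polynomials, and a negative binomial
mass function. The factorial moments of the Poisson distribution give
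\begin{equation}
\label{eq:unbiased}
\E\,U_{j,d}(W;s)=P_{j,d}(x)\quad\text{for } W\sim\Pois(sx).
\end{equation}
The polynomials $(s/(1+s))^{d/2}U_{j,d}(\cdot\,;s)$, $d\ge0$, are orthonormal
under $\nu_j(\cdot\,;s)$ \citep[Section 9.10]{koekoek2010}. They form a basis
because $\nu_j$ has exponential tails. The ratio $\pi_{sx}/\nu_j$ is bounded,
and \eqref{eq:unbiased} gives its coefficients in this basis. Hence, in
$L^2(\nu_j)$,
\begin{equation}
\label{eq:expansion}
\frac{\pi_{sx}(k)}{\nu_j(k;s)}
=\sum_{d=0}^\infty\Big(\frac{s}{1+s}\Big)^dP_{j,d}(x)\,U_{j,d}(k;s).
\end{equation}

This holds for every $j$, so we may let the training count choose the basis.
We take $j=Y^*$, $x=a\mu$, and $s=b/a$. We truncate the series at degree $D$
and estimate each coefficient from $\omega$ by \eqref{eq:unbiased}. With
$q=b/t$, the result is the \emph{signed test distribution}
\begin{equation}
\label{eq:Q}
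Q(k\,|\,j,w)=\nu_j(k;b/a)\sum_{d=0}^Dq^d\,U_{j,d}(w;p/a)\,U_{j,d}(k;b/a).
\end{equation}
It has total mass one. Its leading term is the posterior predictive
distribution given $Y^*$ under a flat prior. The remaining terms use $\omega$
to remove the dependence on that prior, one degree at a time.

\subsection{Bounds that are uniform in the mean}

Orthogonality controls the error of \eqref{eq:Q} on average over the flat
prior. We need control at each fixed $\mu$, and the next lemma provides it.
Note that its sums run over the \emph{parameter} $j$ of the polynomials. The
proof is in Appendix \ref{app:key}.

\begin{lemma}
\label{lem:key}
Let $J\sim\Pois(x)$ and $W\sim\Pois(sx)$ be independent. For all $x\ge0$, $s>0$
and $d\in\Z_+$,
\begin{gather}
\label{eq:keyP}
\E P_{J,d}(x)^2\le1,\qquad
\E[J\,P_{J,d}(x)^2]\le x+d,\qquad
\E[(J-x)^2P_{J,d}(x)^2]\le(2d+1)x,\\
\label{eq:keyU}
\E[U_{J,d}(W;s)^2\,|\,J+W]\le\Big(\frac{1+s}{s}\Big)^d.
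\end{gather}
\end{lemma}

For a signed mass function $f$, let $\|f\|_1=\sum_k|f(k)|$ and
$\|f\|_{(j)}^2=\sum_kf(k)^2/\nu_j(k;b/a)$. By Cauchy--Schwarz,
$\|f\|_1\le\|f\|_{(j)}$. The condition $t>1$ is equivalent to $q>p$, so
\[
\gamma=\frac{\log(1/q)}{\log(1/p)}\in(0,1).
\]

\begin{proposition}
\label{prop:Q}
Let $m\ge1$, $D=\lfloor\log m/\log(1/p)\rfloor$, and
$Q=Q(\cdot\,|\,Y^*,\omega)$. For every $\mu\ge0$,
\begin{equation}
\label{eq:Qbounds}
\E\big\|\E[Q\,|\,Y^*]-\pi_{b\mu}\big\|_{(Y^*)}^2\le\frac{m^{-\gamma}}{1-q},
\qquad
\E\big[\|Q\|_{(Y^*)}^2\,\big|\,Y\big]\le\frac{m^{1-\gamma}}{q-p}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:unbiased}, \eqref{eq:expansion}, and Parseval's identity, the two
squared norms are
\begin{equation}
\label{eq:parseval}
\sum_{d>D}q^dP_{Y^*,d}(a\mu)^2\qquad\text{and}\qquad
\sum_{d\le D}q^dU_{Y^*,d}(\omega;p/a)^2.
\end{equation}
Lemma \ref{lem:key} bounds the two expectations by $q^{D+1}/(1-q)$ and by
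$\sum_{d\le D}(q/p)^d\le p^{-D}q^{D+1}/(q-p)$. Finally, $p^{-D}\le m$ and
$q^{D+1}\le m^{-\gamma}$.
\end{proof}

\section{Estimation from a single fit}
\label{sec:one}

We draw $(Y^*,\omega)$ as in \eqref{eq:thin}, run the algorithm once, and score
its output against the signed test distributions:
\begin{equation}
\label{eq:cb}
\CB(g)=\frac1n\sum_{i=1}^n\sum_{k=0}^\infty
Q(k\,|\,Y_i^*,\omega_i)\,\ell_i(k,g(Y^*)),\qquad
D=\Big\lfloor\frac{\log n}{\log(1/p)}\Big\rfloor.
\end{equation}
If $D\ge1$, the mean of $Q(\cdot\,|\,Y_i^*,\omega_i)$ is $b\omega_i/p$, which
is $Y_i^\dagger$ when $b=1-p$. For a Bregman loss, \eqref{eq:cb} therefore
agrees with one draw of the original CB, apart from a term that does not
involve $g$. Below, $\bar\mu=\|\mu\|_1/n$.

\begin{theorem}
\label{thm:one}
Let $0<p<1$ and $n\ge2$. For every algorithm, bounded loss, and $\mu\in\R_+^n$,
\[
\E\big(\CB(g)-\cE(Y^*)\big)^2\le\Big(\frac1{1-q}+\frac1{q-p}\Big)n^{-\gamma}.
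\]
If instead each $\ell_i$ is $1$-Lipschitz in the test count, the mean squared
error is at most $C_{a,b}(\bar\mu+\log n)n^{-\gamma}$.
\end{theorem}

\begin{proof}
Condition on $Y^*$. The functions $\ell_i(\cdot,g(Y^*))$ are then fixed, and
the $Q_i=Q(\cdot\,|\,Y_i^*,\omega_i)$ are independent. Since $Q_i$ and
$\pi_{b\mu_i}$ have mass one, we may center each loss under
$\nu_{Y_i^*}(\cdot\,;b/a)$. Let $\sigma_i^2$ be its variance under that
distribution. By Cauchy--Schwarz, the conditional squared bias plus the
conditional variance is at most
\[
\frac1n\sum_{i=1}^n\sigma_i^2
\big\|\E[Q_i\,|\,Y^*]-\pi_{b\mu_i}\big\|^2_{(Y_i^*)}
+\frac1{n^2}\sum_{i=1}^n\sigma_i^2\,
\E\big[\|Q_i\|^2_{(Y_i^*)}\,\big|\,Y^*\big].
\]
For a bounded loss $\sigma_i\le1$, and we apply Proposition \ref{prop:Q} with
$m=n$. For a Lipschitz loss, $\sigma_i^2$ is at most the variance of
$\nu_{Y_i^*}$, which is $(1+Y_i^*)bt/a^2$. By \eqref{eq:parseval} and
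\eqref{eq:keyP}, the $i$th summand of the first sum then has expectation at
most $(bt/a^2)\sum_{d>D}q^d(1+a\mu_i+d)$. In the second sum, we use
$Y_i^*\le Y_i$ and the conditional bound in \eqref{eq:Qbounds}.
\end{proof}

The Lipschitz case includes absolute error, quantile loss, and the continuous
ranked probability score. For the mean-shrunken target we have $q=1/2$, and the
rate is $n^{-\log2/\log(1/p)}$. The exponent decays only logarithmically as the
held-out fraction $p$ decreases. Still, it tends to zero, and to reach $p=0$ we
need to refit.

\section{Estimation with refitting}
\label{sec:refit}

\subsection{Proposed estimator}

Hudson's estimator changes one count at a time and reruns the algorithm. We do
the same. Let $H(y;j,k)$ be a signed kernel from a count $y$ to a
training--test pair $(j,k)$, such that $H(y)=H(y;\cdot,\cdot)$ is summable and
has total mass one. Independently for $i=1,\dots,n$, given $Y$:
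\begin{enumerate}
\item draw $(j_i,k_i)$ with probabilities $|H(Y_i;j,k)|/\|H(Y_i)\|_1$;
\item form $Y^{(i)}$ by thinning $Y$ afresh, as in \eqref{eq:thin}, and then
  replacing its $i$th coordinate by $j_i$.
\end{enumerate}
The \emph{refitting estimator}, which runs $g$ a total of $n$ times, is
\begin{equation}
\label{eq:re}
\RE(g)=\frac1n\sum_{i=1}^n\|H(Y_i)\|_1\;
\sgn\big(H(Y_i;j_i,k_i)\big)\;\ell_i\big(k_i,g(Y^{(i)})\big).
\end{equation}

Refitting means that the count used to choose the basis no longer has to be the
training count. It turns out that we should use very little data for that
choice. We apply Section \ref{sec:signed} with a small exposure $\epsilon$ in
place of $a$, extrapolate to total exposure $t$, and only then divide the total
into training and test counts.

Precisely, let $m\ge3$ be a tuning parameter and $\epsilon=1/\log m$. Let
$Q_\epsilon$ be the signed distribution in Proposition \ref{prop:Q}, with
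$(a,p,b)$ replaced by $(\epsilon,1-\epsilon,t-\epsilon)$, and equal to zero at
negative integers. Define
\begin{equation}
\label{eq:Hm}
H_m(y;j,k)=\bin(j;j+k,a/t)\sum_{r=0}^y\bin(r;y,\epsilon)\,
Q_\epsilon(j+k-r\,|\,r,y-r).
\end{equation}

\begin{lemma}
\label{lem:kernel}
The kernel $H_m$ has total mass one. For all $\mu_i\ge0$ and $y\in\Z_+$,
\[
\big\|\E H_m(Y_i)-\pi_{a\mu_i}\otimes\pi_{b\mu_i}\big\|_1^2
\le et\,m^{-1/t}\log m,\qquad
\|H_m(y)\|_1^2\le\frac{et}{t-1}\,m^{1-1/t}\log m.
\]
\end{lemma}

\begin{proof}
If $Q_\epsilon$ were replaced by $\pi_{(t-\epsilon)\mu_i}$, the sum in
\eqref{eq:Hm} would have expectation $\pi_{t\mu_i}(j+k)$. The final binomial
split preserves total mass and $\ell_1$ norms, and maps $\pi_{t\mu_i}$ to
$\pi_{a\mu_i}\otimes\pi_{b\mu_i}$. By the triangle and Jensen inequalities, the
two quantities in the lemma are thus bounded by the right sides of
\eqref{eq:Qbounds}, with $1-\epsilon$ in place of $p$ and $1-\epsilon/t$ in
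place of $q$. The denominators there become $\epsilon/t$ and
$\epsilon(t-1)/t$. The exponent becomes
\[
\gamma_\epsilon=\frac{\log(1-\epsilon/t)}{\log(1-\epsilon)}
\ge\frac{\epsilon/t}{\epsilon/(1-\epsilon)}=\frac{1-\epsilon}{t},
\]
and so $m^{-\gamma_\epsilon}\le e\,m^{-1/t}$.
\end{proof}

\subsection{Bias and variance}

The summands in \eqref{eq:re} are dependent, because every fit uses all the
counts. To quantify this, let $Y_{-i}$ denote $Y$ without coordinate $i$, let
$(j,Y^*_{-i})$ denote $Y^*$ with coordinate $i$ replaced by $j$, and put
\[
G_i^{jk}=\E\big[\ell_i(k,g(j,Y^*_{-i}))\,\big|\,Y_{-i}\big],\qquad
S=\frac1n\sum_{i=1}^n\sup_{j,k}\sum_{l\ne i}\E\,\Var(G_i^{jk}\,|\,Y_{-l}).
\]
Thus $S$ is the total influence of the other counts on the loss of a typical
unit. We call the algorithm \emph{stable}, for the given loss and means, if
$S=O(1)$. This holds if each loss depends on boundedly many counts, or if
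resampling any one other count changes it by $O(1/n)$ in mean square. The next
result, proved in Appendix \ref{app:variance}, shows in particular that
thinning makes every algorithm stable.

\begin{proposition}
\label{prop:variance}
Let the loss be bounded. Suppose that
$\|\E H(Y_i)-\pi_{a\mu_i}\otimes\pi_{b\mu_i}\|_1\le\delta$ and
$\E\|H(Y_i)\|_1^2\le V$ for all $i$. Then
\[
|\E\,\RE(g)-\Err_{a,b}(g)|\le\delta,\qquad
\E\big(\RE(g)-\bE(Y)\big)^2\le2\delta^2+\frac{33V(1+S)}{n}.
\]
Moreover, if $p>0$, then $1+S\le1/p$ for every algorithm and every $\mu$.
\end{proposition}

Our main result follows on substituting Lemma \ref{lem:kernel}, since
$2et+33et/(t-1)\le90t^2/(t-1)$.

\begin{theorem}
\label{thm:main}
Let $a\in(0,1]$ and $t=a+b>1$, and use the kernel $H_m$ in \eqref{eq:re}. For
every algorithm, bounded loss, and $\mu\in\R_+^n$, if $3\le m\le n/(1+S)$ then
\begin{equation}
\label{eq:main}
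\E\big(\RE(g)-\bE(Y)\big)^2\le\frac{90t^2}{t-1}\,m^{-1/t}\log m.
\end{equation}
In particular, if $np\ge3$, then \eqref{eq:main} holds with $m=np$, under no
assumption on $g$ or $\mu$.
\end{theorem}

For the mean-shrunken target with fixed $p\in(0,1/2)$, the rate is
$n^{-1/(2-2p)}\log n$ for every algorithm. For the original problem $a=b=1$, it
is $n^{-1/2}\log n$ for stable algorithms. If the means are at most $M$, we can
use the kernel \eqref{eq:exact} instead. Proposition \ref{prop:variance} then
gives exact unbiasedness and, for $a=b=1$, a mean squared error of at most
$33e^{8M}(1+S)/n$.

\subsection{The original test error of an unstable algorithm}

Theorem \ref{thm:main} needs only $np\to\infty$. This allows thinning that is
too slight to change the distribution of the data appreciably, so we can return
to \eqref{eq:err} without assuming stability.

\begin{corollary}
\label{cor:original}
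Let $n\ge16$, $b=1$, $p=n^{-3/5}$, and $m=np$. There is an absolute constant
$C$ such that, for every algorithm, bounded loss, and $\mu\in\R_+^n$,
\[
\E\big(\RE(g)-\Err(g)\big)^2
\le4\,\Var\big(\cE(Y)\big)+C(\bar\mu+\log n)\,n^{-1/5}.
\]
\end{corollary}

\begin{proof}
Let $f,f^*$ be the mass functions of $Y,Y^*$. Then
\[
\|\sqrt f-\sqrt{f^*}\|_2^2=2-2e^{-\|\mu\|_1(1-\sqrt a)^2/2}\le p^2\|\mu\|_1.
\]
Since $|\cE-\Err(g)|\le2$, the Jensen and triangle inequalities give
\[
\E(\bE(Y)-\Err(g))^2\le\E(\cE(Y^*)-\Err(g))^2
\le2\Var(\cE(Y))+8p^2\|\mu\|_1.
\]
Combine this with \eqref{eq:main}, where $m=n^{2/5}$ and $3/2\le t\le2$.
\end{proof}

So when the average mean is bounded, $\Err(g)$ can be estimated consistently
whenever the test error of the fit concentrates around it.

\section{Optimality}
\label{sec:lower}

\subsection{The exponent $1/t$}

The first lower bound applies to all estimators, including randomized ones that
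know $g$ completely. It uses algorithms for which the $i$th loss depends on the
training data only through its $i$th coordinate, so that $S=0$. We call these
\emph{coordinatewise}.

\begin{theorem}
\label{thm:lower}
Fix $a\in(0,1]$ and $b$ with $t>1$. There is $c>0$ such that, for all large
$n$, there are a coordinatewise algorithm and a bounded loss with
\[
\inf_{\hat T}\sup_{\mu\in\R_+^n}\E(\hat T-T)^2\ge c\,n^{-1/t},
\]
where $T$ is any one of $\cE(Y^*)$, $\bE(Y)$, and $\Err_{a,b}(g)$. The lower
bound $c\,n^{-1/t}/\log^3n$ holds for the misclassification error of a
threshold rule,
\begin{equation}
\label{eq:threshold}
g_i(y)=1\{y_i>aN\},\qquad \ell_i(k,g(y))=\big|1\{k>bN\}-g_i(y)\big|,
\end{equation}
whenever $N$ is large enough, depending on $n$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together with Theorem
\ref{thm:main}, it determines the minimax mean squared error within a factor of
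order $\log n$. This is over all algorithms for fixed $p>0$, and over
algorithms with a fixed bound on $S$ for $p=0$. In the original problem, the
best possible root mean squared error is $n^{-1/4}$ up to logarithms, even for
a rule as simple as \eqref{eq:threshold}.

\subsection{The limits of a single fit}

Now take $a=b=1-p$. Let $R_1(n,p)$ be the minimax mean squared error for
$\cE(Y^*)$ among estimators that know the loss but see only
$(Y^*,\omega,g(Y^*))$. The worst case is over all means, algorithms, and
bounded losses.

\begin{theorem}
\label{thm:onefit}
There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$ and
$0<p\le1/10$,
\[
c\,\Big(1+\frac{\log n}{\log(1/p)}\Big)^{-3/2}n^{-\log3/\log(1/p)}
\;\le\;R_1(n,p)\;\le\;C\,n^{-\log3/\log(C/p)}\log n.
\]
For a sequence $p_n\in(0,1/10]$, we have $R_1(n,p_n)\to0$ if and only if
$\log(1/p_n)=o(\log n)$. The lower bound also holds for the target $\bE(Y)$.
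\end{theorem}

The proof is in Appendices \ref{app:onelower} and \ref{app:oneupper}. The upper
bound improves the constant $\log2$ from Theorem \ref{thm:one} to $\log3$. It
does so by giving the training count double weight when choosing the basis.

For every $p\le1/10$ we have $\log3/\log(1/p)<1/2<1/(2-2p)$, so refitting gives
a strictly better exponent than any use of one fit. The two approaches also
differ in how much data they must withhold. One fit requires $p=n^{-o(1)}$,
while $n$ fits succeed as soon as $np\to\infty$.

\section{Application: calibrating prediction sets}
\label{sec:calibration}

Split conformal prediction \citep{lei2018} chooses a threshold for a score
using held-out units that are exchangeable with the test unit. In
\eqref{eq:model} we want to predict new counts at the units used for training,
and there are no such held-out units. Signed test distributions can take their
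place.

Let $s_i(k)$ be any real-valued scores computed from $g(Y^*)$, for example
$|k-g_i(Y^*)|$. The average coverage of the sets $\{k:s_i(k)\le\lambda\}$, and
its estimate from \eqref{eq:cb}, are
\[
F(\lambda)=\frac1n\sum_{i=1}^n\P\big(s_i(\newY_i)\le\lambda\,\big|\,Y^*\big),
\qquad
\hat F(\lambda)=\frac1n\sum_{i=1}^n\sum_kQ(k\,|\,Y_i^*,\omega_i)\,
1\{s_i(k)\le\lambda\}.
\]
For $\alpha\in(0,1)$, set
$\hat\lambda=\inf\{\lambda:\hat F(\lambda)\ge1-\alpha\}$. Then $F(\hat\lambda)$
is the expected fraction of future counts covered, conditional on all the data.

\begin{theorem}
\label{thm:calibration}
Let $0<p<1$ and $\eta=\sup_\lambda|\hat F(\lambda)-F(\lambda)|$. For every
algorithm, choice of scores, and $\mu\in\R_+^n$,
\[
\E\eta^2\le\Big(\frac2{1-q}+\frac{32}{q-p}\Big)n^{-\gamma}.
\]
For all $\alpha$ simultaneously, $F(\hat\lambda)\ge1-\alpha-\eta$ and
$F(\hat\lambda-)\le1-\alpha+\eta$.
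\end{theorem}

The proof is in Appendix \ref{app:calibration}. If ties are broken by adding an
independent continuous variable to each unit's score, and we condition on these
variables, then $F$ has no jump larger than $1/n$. In that case
$|F(\hat\lambda)-(1-\alpha)|\le\eta+1/n$. Taking $b=1$, a single fit on a
fraction $1-p$ of the counts gives asymptotically exact average coverage for a
full future replicate, with $\gamma=\log(2-p)/\log(1/p)$.

\section{Discussion}
\label{sec:discussion}

One Poisson sample contains enough information to evaluate an algorithm against
a second sample, under any bounded loss that is additive over test units. The
total exposure $t$ sets the optimal exponent $1/t$, uniformly over the means.
All the upper bounds come from one construction, in which part of each count
chooses a polynomial basis and the rest estimates coefficients in that basis.

Some gaps remain. Theorems \ref{thm:main} and \ref{thm:lower} differ by a
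logarithm. We do not claim that the rate in Corollary \ref{cor:original} is
optimal. The exponent for one fit is determined only as $p\to0$, and we do not
know how the best rate varies between one fit and $n$ fits. We have not treated
losses that couple test units, such as rank correlations. Finally, our results
are worst-case bounds, and we have not studied the estimators numerically. In
practice one would want to choose the degree $D$ from the data, since a smooth
loss should need few terms.

\begin{thebibliography}{99}
\small
\bibitem[Bellec and Zhang(2021)]{bellec2021}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other
applications in high-dimensional inference. \emph{Annals of Statistics}, 49,
2021.

\bibitem[Butucea and Comte(2009)]{butucea2009}
C.~Butucea and F.~Comte. Adaptive estimation of linear functionals in the
convolution model and applications. \emph{Bernoulli}, 15, 2009.

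\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39,
2011.

\bibitem[Chattopadhyay et~al.(2026)]{chattopadhyay2026}
S.~Chattopadhyay, S.~Liu, and S.~Panigrahi. On the optimality of antithetic
randomization for cross-validation. arXiv:2608.08089, 2026.

\bibitem[Dharamshi et~al.(2025)]{dharamshi2025}
A.~Dharamshi, A.~Neufeld, K.~Motwani, L.~L. Gao, D.~Witten, and J.~Bien.
Generalized data thinning using sufficient statistics. \emph{Journal of the
American Statistical Association}, 120, 2025.

\bibitem[Diaconis et~al.(2008)]{diaconis2008}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste. Gibbs sampling, exponential
families and orthogonal polynomials. \emph{Statistical Science}, 23, 2008.

\bibitem[Efron(2004)]{efron2004}
B.~Efron. The estimation of prediction error: covariance penalties and
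cross-validation. \emph{Journal of the American Statistical Association}, 99,
2004.

\bibitem[Favaro et~al.(2026)]{favaro2026}
S.~Favaro, S.~Fortini, and S.~Jana. Poisson empirical Bayes estimation of sums
of random variables via minimum-distance methods. arXiv:2610.07190, 2026.

\bibitem[Good and Toulmin(1956)]{good1956}
I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in
population coverage, when a sample is increased. \emph{Biometrika}, 43, 1956.

\bibitem[Han et~al.(2018)]{han2018}
Y.~Han, J.~Jiao, and T.~Weissman. Local moment matching: a unified methodology
for symmetric functional estimation and distribution estimation under
Wasserstein distance. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Hudson(1978)]{hudson1978}
H.~M. Hudson. A natural identity for exponential families with applications in
multiparameter estimation. \emph{Annals of Statistics}, 6, 1978.

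\bibitem[Indritz(1961)]{indritz1961}
J.~Indritz. An inequality for Hermite polynomials. \emph{Proceedings of the
American Mathematical Society}, 12, 1961.

\bibitem[Koekoek et~al.(2010)]{koekoek2010}
R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal
Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
Distribution-free predictive inference for regression. \emph{Journal of the
American Statistical Association}, 113, 2018.

\bibitem[Leiner et~al.(2025)]{leiner2025}
J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas. Data fission: splitting a
single data point. \emph{Journal of the American Statistical Association}, 120,
2025.

\bibitem[Liu et~al.(2024)]{liu2024}
S.~Liu, S.~Panigrahi, and J.~A. Soloff. Cross-validation with antithetic
Gaussian randomization. arXiv:2412.14423, 2024.

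\bibitem[Lou et~al.(2024)]{lou2024}
M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions
between some statistical models. arXiv:2402.07717, 2024.

\bibitem[Monroy et~al.(2025)]{monroy2025}
B.~Monroy, J.~Bacca, and J.~Tachella. Generalized recorrupted-to-recorrupted:
self-supervised learning beyond Gaussian noise. In \emph{Conference on Computer
Vision and Pattern Recognition}, 2025.

\bibitem[Neufeld et~al.(2024)]{neufeld2024}
A.~Neufeld, A.~Dharamshi, L.~L. Gao, and D.~Witten. Data thinning for
convolution-closed distributions. \emph{Journal of Machine Learning Research},
25, 2024.

\bibitem[Oliveira et~al.(2022)]{oliveira2022}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased test error estimation in
the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943,
2022.

\bibitem[Oliveira et~al.(2024)]{oliveira2024}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased risk estimation in the
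normal means problem via coupled bootstrap techniques. \emph{Electronic Journal
of Statistics}, 18, 2024.

\bibitem[Orlitsky et~al.(2016)]{orlitsky2016}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of
unseen species. \emph{Proceedings of the National Academy of Sciences}, 113,
2016.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation,
with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Teh and Polyanskiy(2023)]{teh2023}
A.~Teh and Y.~Polyanskiy. Comparing Poisson and Gaussian channels. In
\emph{IEEE International Symposium on Information Theory}, 2023.

\bibitem[Zhang(2005)]{zhang2005}
C.-H. Zhang. Estimation of sums of random variables: examples and information
bounds. \emph{Annals of Statistics}, 33, 2005.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:key}}
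\label{app:key}

We identify each sum over $j$ as part of the normalization sum of another
classical family. The formulas for these families are in \citet[Sections 9.11
and 9.14]{koekoek2010}.

\paragraph{Proof of \eqref{eq:keyP}.}
If $x=0$, then $J=0$ and $P_{0,d}(0)=1$, so the claims hold. For $x>0$, the
Charlier polynomials
\[
c_d(l;x)=\Big(\frac{x^d}{d!}\Big)^{1/2}
\sum_{r=0}^d\binom dr(-1)^{d-r}\frac{l^{\underline r}}{x^r}
\]
are orthonormal under $\pi_x$, and satisfy
$(l-d-x)c_d=\sqrt{(d+1)x}\,c_{d+1}+\sqrt{dx}\,c_{d-1}$. Hence
$l\mapsto\pi_x(l)c_d(l;x)^2$ is a probability mass function with mean $d+x$ and
variance $(2d+1)x$. Putting $l=j+d$ and replacing $r$ by $d-r$ gives
\[
c_d(j+d;x)=\Big(\frac{(j+d)!}{j!\,x^d}\Big)^{1/2}P_{j,d}(x),
\quad\text{so that}\quad
\pi_x(j)P_{j,d}(x)^2=\pi_x(j+d)\,c_d(j+d;x)^2.
\]
Sum over $j\ge0$ with weights $1$, $j\le l$, and $(j-x)^2=(l-d-x)^2$.

\paragraph{Proof of \eqref{eq:keyU}.}
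Given $J+W=y$, we have $J\sim\Binom(y,\theta)$ with $\theta=1/(1+s)$. The
Krawtchouk polynomial
\[
K_d(l)=\sum_{r=0}^d\binom dr\frac{l^{\underline r}}
{(-\theta)^r\,(y+d)^{\underline r}}
\]
has mean square $s^d/\binom{y+d}{d}$ under $\Binom(y+d,\theta)$. Put $l=j+d$
and replace $r$ by $d-r$. Then apply Pfaff's transformation
${}_2F_1(-d,B;C;z)=(1-z)^d\,{}_2F_1(-d,C-B;C;z/(z-1))$. This gives
\begin{align*}
K_d(j+d)&=(-\theta)^{-d}\,\frac{\binom{j+d}{d}}{\binom{y+d}{d}}\;
{}_2F_1(-d,y+1;j+1;\theta)\\
&=(-s)^d\,\frac{\binom{j+d}{d}}{\binom{y+d}{d}}\;{}_2F_1(-d,j-y;j+1;-1/s)
=(-s)^d\,\frac{\binom{j+d}{d}^{1/2}}{\binom{y+d}{d}}\,U_{j,d}(y-j;s).
\end{align*}
Also, $\bin(j+d;y+d,\theta)=\bin(j;y,\theta)\,\theta^d
\binom{y+d}{d}/\binom{j+d}{d}$. Therefore
\[
(s\theta)^d\,\bin(j;y,\theta)\,U_{j,d}(y-j;s)^2
=s^{-d}\binom{y+d}{d}\,\bin(j+d;y+d,\theta)\,K_d(j+d)^2.
\]
The sum of the right side over $0\le j\le y$ is at most one. \qed

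\section{Proof of Proposition \ref{prop:variance}}
\label{app:variance}

\paragraph{Decomposition.}
Given $Y$, the summands in \eqref{eq:re} are independent and bounded by
$\|H(Y_i)\|_1$. Thus $\E\,\Var(\RE(g)\,|\,Y)\le V/n$. Define
$\Gamma_i(j,k)=H(Y_i;j,k)-\bin(j;Y_i,a)\pi_{b\mu_i}(k)$, a function of $Y_i$
alone. Then
\[
\E[\RE(g)\,|\,Y]-\bE(Y)
=\frac1n\sum_{i=1}^n\sum_{j,k}\E[\Gamma_i(j,k)]\,G_i^{jk}
+\frac1n\sum_{i=1}^nR_i,\qquad
R_i=\sum_{j,k}\tilde\Gamma_i(j,k)\,G_i^{jk},
\]
where $\tilde\Gamma_i=\Gamma_i-\E\Gamma_i$. The first term is at most $\delta$
in absolute value, since $\|\E\Gamma_i\|_1\le\delta$. Also
$\E[R_i\,|\,Y_{-i}]=0$, which proves the bias bound. As $\|H(Y_i)\|_1\ge1$, we
have $\|\Gamma_i\|_1\le2\|H(Y_i)\|_1$, and so
$\E\|\tilde\Gamma_i\|_1^2\le16V$.

\paragraph{Cross terms.}
The operators $\Delta_lf=f-\E[f\,|\,Y_{-l}]$ are commuting orthogonal
projections in $L^2$, and $\Delta_iR_i=R_i$. For $l\ne i$, it follows that
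\[
\E[R_iR_l]=\E[(\Delta_lR_i)(\Delta_iR_l)]
\le\tfrac12\E(\Delta_lR_i)^2+\tfrac12\E(\Delta_iR_l)^2.
\]
On functions of $Y_{-i}$, the map
$f\mapsto(\sum_{l\ne i}\E(\Delta_lf)^2)^{1/2}$ is a seminorm. Conditioning on
$Y_i$ and using its triangle inequality,
\[
\sum_{l\ne i}\E(\Delta_lR_i)^2
\le\E\|\tilde\Gamma_i\|_1^2\cdot\sup_{j,k}\sum_{l\ne i}\E(\Delta_lG_i^{jk})^2.
\]
Together with $\E R_i^2\le16V$, this gives
$\E(n^{-1}\sum_iR_i)^2\le16V(1+S)/n$. The mean squared error is therefore at
most $V/n+2\delta^2+32V(1+S)/n$, which proves the second bound.

\paragraph{Thinning implies stability.}
Coordinates with mean zero are constant and can be ignored. The Charlier
polynomials have generating function
$\sum_d(x^d/d!)^{1/2}c_d(l;x)z^d=(1+z)^le^{-xz}$. Since
$\E[(1+z)^{Y_l^*}\,|\,Y_l]=(1+az)^{Y_l}$, comparing coefficients gives
\[
\E[c_d(Y_l^*;a\mu_l)\,|\,Y_l]=a^{d/2}c_d(Y_l;\mu_l).
\]
Expand $\ell_i(k,g(j,Y^*_{-i}))$ in products of these polynomials, with
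coefficients $f_\alpha$ indexed by multi-indices $\alpha$. The loss is bounded,
so $\sum_\alpha f_\alpha^2\le1$. Then
\[
\sum_{l\ne i}\E(\Delta_lG_i^{jk})^2
=\sum_\alpha\#\{l:\alpha_l>0\}\,a^{|\alpha|}f_\alpha^2
\le\max_{d\ge1}d\,a^d\le\sum_{r\ge1}a^r=\frac ap.
\]
Hence $1+S\le1/p$. \qed

\section{Proofs for Section \ref{sec:lower}}

Both lower bounds use the following form of Le Cam's method.

\begin{lemma}
\label{lem:lecam}
Suppose that, under two priors labeled $\pm$, the estimator sees $n$ i.i.d.\
observations with density $1\pm f$ relative to a probability measure $P_0$,
where $\int f^2dP_0\le1/(8n)$. Suppose that the target $T$ has mean $\tau_\pm$
and variance at most $1/n$. Then every estimator satisfies
\[
\max_\pm\E_\pm(\hat T-T)^2\ge(\tau_+-\tau_-)^2/32-1/n.
\]
\end{lemma}

\begin{proof}
The Hellinger affinity for one observation is
$\int\sqrt{1-f^2}\,dP_0\ge1-1/(8n)$. For the sample it is at least $7/8$, so the
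total variation distance is less than $1/2$. Under one of the priors, $\hat T$
must then miss $\tau_\pm$ by at least $|\tau_+-\tau_-|/2$ with probability at
least $1/4$. Now use
$\E_\pm(\hat T-\tau_\pm)^2\le2\E_\pm(\hat T-T)^2+2/n$.
\end{proof}

In both applications, the priors are i.i.d.\ across units and the algorithms
are coordinatewise. Each of the three targets in \eqref{eq:targets} is then an
average of i.i.d.\ terms in $[-1,1]$, and all three have the same mean. We
describe one unit and drop its index. Limits are taken as $N\to\infty$ with $n$
fixed.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Let $\xi^2=\log n+2$. As a base prior, take $\mu=\max\{N+\sqrt N\Theta,0\}$ with
$\Theta\sim\mathcal N(0,\xi^2)$. The function
$u(\theta)=\cos(\xi\theta)-e^{-\xi^4/2}$ has $\E u(\Theta)=0$ and $|u|\le2$. Let
the two priors have densities $1\pm u/2$ relative to the base prior. Then $Y$
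has density $1\pm f$ relative to its base law, where
$f=\E[u(\Theta)\,|\,Y]/2$. The pair $(Y^*,\omega)$ is a randomization of $Y$, so
it has the same density ratio.

\paragraph{Indistinguishability.}
Add an independent uniform variable on $[0,1)$ to $Y$, subtract $N$, and divide
by $\sqrt N$. Call the result $X_N$. By the local limit theorem and Scheff\'e's
lemma, $(\Theta,X_N)$ converges in total variation to $(\Theta,X)$, where
$X\,|\,\Theta\sim\mathcal N(\Theta,1)$. Since
$4\E f^2=\sup_{|h|\le2}\E[2u(\Theta)h(X_N)-h(X_N)^2]$, we get
\[
4\E f^2\to\Var\big(\E[\cos(\xi\Theta)\,|\,X]\big)
\le e^{-\xi^4/(1+\xi^2)}\le e^{1-\xi^2}=\frac1{en}.
\]
Here we used that $\Theta$ given $X$ is normal with variance $\xi^2/(1+\xi^2)$.
So Lemma \ref{lem:lecam} applies for large $N$.

\paragraph{Separation.}
If the expected loss given $\Theta=\theta$ converges to $\psi(\theta)$, then
$\tau_+-\tau_-\to\E[u(\Theta)\psi(\Theta)]$. For the first claim, let $g$ be the
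identity and
\[
\ell(k,y)=\cos\Big(\xi\,\frac{y+k-tN}{t\sqrt N}\Big).
\]
By the central limit theorem, $\psi(\theta)=e^{-\xi^2/(2t)}\cos(\xi\theta)$. The
limiting separation is
$e^{-\xi^2/(2t)}\Var(\cos\xi\Theta)\ge c\,n^{-1/(2t)}$. As $t>1$, the term $1/n$
in Lemma \ref{lem:lecam} is negligible, and the first claim follows.

For \eqref{eq:threshold}, $\psi(\theta)$ is the probability that $\theta+A$ and
$\theta+B$ have opposite signs, where $A\sim\mathcal N(0,1/a)$ and
$B\sim\mathcal N(0,1/b)$ are independent. The variable
$Z=(aA+bB)/t\sim\mathcal N(0,1/t)$ is independent of $A-B$. Conditioning on it
gives
\[
\psi(\theta)=\E\chi(\theta+Z),\qquad
\chi(x)=\P(A-B>t|x|/a)+\P(A-B>t|x|/b).
\]
If $\bar\Phi$ is the standard normal tail function, integration by parts gives
\[
\int e^{\mathrm{i}vx}\,\bar\Phi(|x|)\,dx
=\sqrt{\frac2\pi}\,\frac1v\int_0^\infty\sin(vx)e^{-x^2/2}\,dx
=\sqrt{\frac2\pi}\,\frac{e^{-v^2/2}}{v}\int_0^ve^{r^2/2}\,dr
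\ge\frac{c}{1+v^2}.
\]
So the Fourier transform of $\psi$ is even and satisfies
$\hat\psi(v)\ge c\,e^{-v^2/(2t)}/(1+v^2)$. By Fourier inversion,
\[
\E[\cos(\xi\Theta)\psi(\Theta)]
=\frac1{2\pi}\int\hat\psi(v)\,e^{-\xi^2(v-\xi)^2/2}\,dv
\ge c\,\xi^{-3}e^{-\xi^2/(2t)},
\]
where we restricted the integral to $[\xi-1/\xi,\xi]$. The constant
$e^{-\xi^4/2}$ in $u$ is negligible in comparison. Lemma \ref{lem:lecam} now
gives the second claim. \qed

\subsection{Proof of the lower bound and consistency criterion in Theorem
\ref{thm:onefit}}
\label{app:onelower}

Put $\kappa=\log n/\log(1/p)$, and let $d$ be the smallest odd integer with
$d\ge\kappa+1$. Then $p^d\le1/(10n)$. Let $Z,Z'$ be independent standard
normal variables, and let $h_d$ be the orthonormal Hermite polynomial of degree
$d$ for their law. The inequality $|h_d(z)|\le e^{z^2/4}$ \citep{indritz1961}
shows that
\[
\varphi(z)=h_d(\sqrt2z)\,e^{-z^2/2}
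\]
satisfies $|\varphi|\le1$. For any $\rho$ of polynomial growth, a change of
variables gives
\begin{equation}
\label{eq:phi}
\E[\varphi(Z)\rho(Z)]=2^{-1/2}\,\E[h_d(Z)\rho(Z/\sqrt2)].
\end{equation}
In particular, $\varphi$ is orthogonal to all polynomials of degree less than
$d$.

We place priors on the pair $(\mu,g)$. Draw $\mu$ uniformly from $[N,2N]$ and,
independently, $\zeta$ uniformly from $[0,1]$. Let
$z(y)=(a\mu-y)/\sqrt{y+1}$. On input $y$, the algorithm returns $(y,\sigma)$,
where $\sigma=1$ if $\zeta\le(1\pm\varphi(z(y)))/2$, and $\sigma=-1$ otherwise.
For each draw from the prior, this is a deterministic algorithm. It forecasts
whether the count will rise or fall, and the loss is
$1\{\sigma\ne\sgn(k-y)\}$, with $\sgn(0)=1$.

\paragraph{Indistinguishability.}
The estimator sees $(Y^*,\omega,\sigma)$. Relative to the law under which
$\sigma$ is an independent fair sign, this has density $1\pm f$, where
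$f=\sigma\,\E[\varphi(z(Y^*))\,|\,Y^*,\omega]$. The posterior of $\mu$ given
$(Y^*,\omega)$ is the gamma law with shape $Y+1$ and rate $1$, restricted to
$[N,2N]$. With probability tending to one, $Y$ lies in this interval at
distance more than $N^{2/3}$ from its endpoints. So the posterior law of
$(\mu-Y)/\sqrt Y$ converges to the standard normal, in probability.

Write $a\mu-Y^*=a(\mu-Y)+(aY-Y^*)$. We have $(Y^*+1)/(aY)\to1$ in probability,
and $(aY-Y^*)/\sqrt{apY}$ is asymptotically standard normal. Since $\varphi$ is
bounded and uniformly continuous,
\[
\E f^2\to\E\Big(\E\big[\varphi(\sqrt pZ+\sqrt aZ')\,\big|\,Z\big]\Big)^2
\le p^d\le\frac1{10n}.
\]
The first inequality holds because this conditional expectation multiplies the
Hermite coefficient of degree $r$ by $p^{r/2}$, and $\varphi$ has no terms of
degree less than $d$.

\paragraph{Separation.}
We have $\tau_\pm=\frac12\mp\frac12\E[\varphi(z(Y^*))\,\sgn(\newY-Y^*)]$. By the
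central limit theorem and \eqref{eq:phi},
\[
|\tau_+-\tau_-|\to\big|\E[\varphi(Z)\,\sgn(Z+Z')]\big|
=2^{-1/2}\,3^{-d/2}\,\big|\E[h_d(Z)\,\sgn(Z)]\big|,
\]
since $Z/\sqrt2+Z'$ has correlation $3^{-1/2}$ with $Z$. For odd $d$,
\[
\big(\E[h_d(Z)\,\sgn(Z)]\big)^2
=\frac{2}{\pi d}\binom{d-1}{(d-1)/2}2^{-(d-1)}\ge c\,d^{-3/2}.
\]
As $d<\kappa+3$, Lemma \ref{lem:lecam} gives
$R_1(n,p)\ge c(1+\kappa)^{-3/2}3^{-\kappa}-1/n$. For $p\le1/10$ we have
$\kappa\le\log n$ and $3^{-\kappa}\ge n^{-1/2}$, so the last term can be
absorbed for $n\ge n_0$. This is the stated lower bound.

Theorem \ref{thm:one} with $q=1/2$ gives $R_1(n,p)\le5\cdot2^{-\kappa}$. Thus
$R_1(n,p_n)\to0$ if and only if $\kappa\to\infty$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:onefit}}
\label{app:oneupper}

We use \eqref{eq:expansion} with $j=2Y^*$, $x=2a\mu$, and $s=1/2$. That is, in
\eqref{eq:cb} we replace $Q$ by
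\[
Q'(k\,|\,j,w)=\nu_{2j}(k;\tfrac12)\sum_{d=0}^D3^{-d}\,
U_{2j,d}\big(w;\tfrac{p}{2a}\big)\,U_{2j,d}(k;\tfrac12),
\]
with $D$ chosen below. Let $\beta_i=\|\E[Q_i'\,|\,Y_i^*]-\pi_{b\mu_i}\|_1$. The
$\beta_i$ are independent, and $\E\beta_i^2\le4\E\|Q_i'\|_1^2$ because
$\|Q_i'\|_1\ge1$. Conditioning on $Y^*$ as in Theorem \ref{thm:one}, the mean
squared error is at most
\begin{equation}
\label{eq:double}
\E\Big(\frac1n\sum_i\beta_i\Big)^2+\frac1n\max_i\E\|Q_i'\|_1^2
\le\max_i(\E\beta_i)^2+\frac5n\max_i\E\|Q_i'\|_1^2.
\end{equation}
We bound the two terms for one unit, and drop its index.

\paragraph{Bias.}
Parseval's identity gives $\beta\le\sum_{d>D}3^{-d/2}|P_{2Y^*,d}(x)|$. Also,
\[
\pi_{a\mu}(j)^2=\pi_x(2j)\binom{2j}{j}4^{-j}\le\frac{\pi_x(2j)}{\sqrt{2j+1}}.
\]
With $h(l)=1+(l-x)^2/(x+1)$, Cauchy--Schwarz therefore yields
\[
\big(\E|P_{2Y^*,d}(x)|\big)^2
\le\sum_{l\ge0}\pi_x(l)P_{l,d}(x)^2h(l)\;\cdot\;
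\sum_{l\ge0}\frac1{h(l)\sqrt{l+1}}.
\]
The first factor is at most $2d+2$, by \eqref{eq:keyP}. The second is bounded
by an absolute constant. Indeed, for $l\ge x/2$ we use
$\sum_l1/h(l)\le C\sqrt{x+1}$, and for $l<x/2$ we use $h(l)\ge c(x+1)$. Summing
over $d>D$ gives $(\E\beta)^2\le C(D+1)3^{-D}$.

\paragraph{Variance.}
We claim that, for an absolute constant $C_0\ge1$ and all $d$,
\begin{equation}
\label{eq:Udouble}
\E\big[U_{2Y^*,d}\big(\omega;\tfrac p{2a}\big)^2\,\big|\,Y=y\big]\le(C_0/p)^d.
\end{equation}
This is clear for $d=0$, so let $d\ge1$. Summing the definition of $U$ gives
\[
\sum_{d\ge0}\binom{l+d}{d}^{1/2}U_{l,d}(w;s)\,z^d=(1+v)^{l+1}(1-v/s)^w,
\qquad v=\frac z{1-z},\quad|z|<1.
\]
Let $\langle\cdot\rangle$ denote the average over the circle $|z|=r$, where
$r^2=pd/(K(y+d))$ and $K$ is a large absolute constant. On this circle
$|v|\le2r$. For $j+w=y$, we have
\[
\binom{2j+d}{d}\ge\Big(\frac{2j+d}{d}\Big)^d
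\qquad\text{and}\qquad
\Big(\frac{y+d}{2j+d}\Big)^d\le1+e^{w-j}.
\]
So Parseval's identity on the circle gives
\[
U_{2j,d}\big(w;\tfrac p{2a}\big)^2\le(K/p)^d\,(1+e^{w-j})\,
\big\langle|1+v|^{4j+2}\,|1-2av/p|^{2w}\big\rangle.
\]
Put $A=a|1+v|^4$ and $B=p|1-2av/p|^2$. Averaging over $j\sim\Binom(y,a)$, the
left side of \eqref{eq:Udouble} is at most
\[
(K/p)^d\,\Big\langle|1+v|^2\big\{(A+B)^y+(A/e+eB)^y\big\}\Big\rangle.
\]
Since $p\le1/10$, for large $K$ we have
$B\le2p+32/K\le a(1-2r)^4/e\le A/e$. This implies $A/e+eB\le A+B$. In $A+B$, the
terms linear in $v$ cancel, so $A+B\le1+Cr^2/p$ and $(A+B)^y\le e^{Cd/K}$. This
proves \eqref{eq:Udouble}.

It follows that $\E\|Q'\|_1^2\le\sum_{d\le D}(C_0/(3p))^d\le2(C_0/(3p))^D$. Take
$D=\lfloor\log n/\log(C_0/p)\rfloor$. Then \eqref{eq:double} is at most
$C(D+1)3^{-D}$, which gives the stated bound. \qed

\section{Proof of Theorem \ref{thm:calibration}}
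\label{app:calibration}

Write $Q_i=Q(\cdot\,|\,Y_i^*,\omega_i)$ and
$\bar F(\lambda)=\E[\hat F(\lambda)\,|\,Y^*]$. We have
\[
\sup_\lambda|\bar F(\lambda)-F(\lambda)|
\le\frac1n\sum_{i=1}^n\big\|\E[Q_i\,|\,Y^*]-\pi_{b\mu_i}\big\|_1,
\]
which has second moment at most $n^{-\gamma}/(1-q)$ by Proposition
\ref{prop:Q}.

For the fluctuation, draw $k_i$ from $|Q_i|/\|Q_i\|_1$, independently, and set
$w_i=\|Q_i\|_1\,\sgn(Q_i(k_i))$. Then $\hat F(\lambda)$ is the conditional
expectation of $n^{-1}\sum_iw_i1\{s_i(k_i)\le\lambda\}$ given $(Y^*,\omega)$.
The pairs $(k_i,w_i)$ are independent given $Y^*$. By Jensen's inequality and
symmetrization with independent fair signs $\sigma_i$,
\[
\E\sup_\lambda|\hat F(\lambda)-\bar F(\lambda)|^2
\le4\,\E\sup_\lambda\Big|\frac1n\sum_{i=1}^n\sigma_iw_i
1\{s_i(k_i)\le\lambda\}\Big|^2
\le\frac{16}{n^2}\sum_{i=1}^n\E w_i^2\le\frac{16\,n^{-\gamma}}{q-p}.
\]
In the second step, we condition on everything except the signs, sort the units
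by $s_i(k_i)$, and apply Doob's $L^2$ inequality to the partial sums. The last
step is Proposition \ref{prop:Q}. Combining the two parts bounds $\E\eta^2$.

Finally, $\hat F$ is right-continuous, with limits $0$ and $1$ at $\mp\infty$.
So $\hat\lambda$ is finite, $\hat F(\hat\lambda)\ge1-\alpha$, and
$\hat F(\lambda)<1-\alpha$ for $\lambda<\hat\lambda$. The coverage bounds
follow from the definition of $\eta$. \qed

\end{document}
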